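\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,enumitem}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\dg}{diag}
\DeclareMathOperator{\spr}{spr}
\newcommand{\id}{\mathrm{id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{remark}[theorem]{Remark}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{Two homogeneous waveguides with a moving passive interface:
a sharp speed limit and stabilization by small motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the port-Hamiltonian system formed by two homogeneous one-dimensional waveguides and a resistive interface that follows a prescribed subsonic path. For separated passive boundary conditions with nonzero reflection coefficients, we determine exactly the speed bounds under which every path gives exponential stability. If both ends are rigid, no stationary interface yields uniform decay. In this case we construct smooth periodic paths, arbitrarily close to any given position, for which all solutions of finite energy converge to equilibrium at a uniform exponential rate. No piecewise affine path has this property. The construction combines the monotone expanders of Bourgain and Yehudayoff with a storage function that replaces the Hamiltonian, which need not decrease. As an application, a string with fixed ends is exponentially stabilized by one slightly moving dashpot.
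\end{abstract}

\end{frontmatter}

\section{Introduction}

The port-Hamiltonian framework \cite{JZ} describes a distributed parameter system by its stored energy and by the ports through which this energy is exchanged. Diagne and Maschke \cite{DM} added an interior port in order to model two media that meet at an interface. In the linear case this leads to systems of the form
\[
 \frac{\partial}{\partial t}x=P_1\frac{\partial}{\partial z}(\mathcal Q_lx)\quad (z\neq l),\qquad f_I=re_I,
\]
where $\mathcal Q_l$ defines the energy, $l$ is the position of the interface, and $f_I,e_I$ are the interface port variables. For fixed $l$, Kilian, Maschke, Mironchenko and Wirth \cite{KMMW} showed that a contraction semigroup is generated precisely when $r\ge0$ and the boundary conditions are passive. Their criteria for exponential stability require the dissipation to dominate boundary values of the state. They propose the stationary model as a reference for the moving one, for which \cite{KMMW2} gives restrictive conditions for Kato stability.

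We ask how well the stationary model predicts the stability of the moving one. In particular, \emph{can a passive interface that fails to stabilize the system at every fixed position succeed by moving?}

The test case is a waveguide with rigid ends. With the interface at rest, it is equivalent to a string with fixed ends and a point damper, which is not exponentially stable for any position of the damper \cite{AHT}. See \cite{DNS} for recent strong stability results with a stationary damping interface in Maxwell's equations. A moving point damper is considered in \cite[Section~3]{ABE}, but that system is a transform of the stationary one and again fails to be exponentially stable. Mobile point sensors and actuators for the string were studied by Khapalov \cite{Kh}, and Castro \cite{Ca} gave conditions on the path for exact controllability. Results of the latter kind do not answer our question. The usual passage from observability to stability \cite{Ha} needs a nonincreasing energy, whereas a moving interface does work on the waves. Indeed, our system can be observable and grow exponentially (Remark~\ref{rem:obs}).

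\textbf{Contribution.} We treat two homogeneous media, a constant $r>0$, and prescribed subsonic motions.
\begin{enumerate}
\item For separated passive boundary conditions with nonzero reflection coefficients, all motions of speed at most $\nu$ give exponential stability if and only if two explicit $2\times2$ matrices have spectral radius less than one (Theorem~\ref{thm:speed}). With lossless ends, arbitrarily slow and small motions can cause exponential growth (Corollary~\ref{cor:growth}).
\item For rigid ends, no piecewise affine motion gives uniform convergence to equilibrium (Theorem~\ref{thm:affine}).
\item For rigid ends, there are smooth periodic motions, arbitrarily $\mathcal C^m$-close to any rest position, that give uniform exponential convergence to equilibrium (Theorem~\ref{thm:main}). They consist of a short pulse repeated after long rests. Among small, short pulses at a nonresonant position, we characterize those that work (Theorem~\ref{thm:pulse}).
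\end{enumerate}
The third statement is the main result. We know of no earlier exponential stability theorem for this model, or for the moving dashpot of Corollary~\ref{cor:string}.

Several ideas are borrowed. The sufficiency proof in Theorem~\ref{thm:speed} uses a diagonal Lyapunov function as in \cite{CBA}. For equations with varying delays such functions usually give only sufficient conditions; see \cite{MM} and its references. The necessity proof adapts the Doppler resonance known for a string with a moving end \cite{Co,DDG}. Theorem~\ref{thm:affine} rests on the principle that affine maps do not expand \cite{Kl,Sc}. Weighting a convex function of the state by an adjoint solution is the idea of the general relative entropy method \cite{MMP}, although our evolution need not preserve positivity. The only deep result that we use without proof is the existence of monotone expanders \cite{BY,BIS}, stated as Theorem~\ref{thm:BY}.

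\textbf{Structure of the paper.} Section~\ref{sec:model} presents the model and rewrites it as a difference equation. Section~\ref{sec:speed} determines the speed limit. Section~\ref{sec:obstruction} contains the obstructions to stabilization for rigid ends, and Section~\ref{sec:stab} constructs stabilizing motions. Section~\ref{sec:examples} treats two examples, and Section~\ref{sec:conclusions} lists what remains open.

\paragraph*{Notation}
Functions are real-valued. The index $j$ ranges over $\{-,+\}$, vectors are written $u=(u_-,u_+)^\top$, and $\one:=(1,1)^\top$. Pairs of functions are composed componentwise, so that $F\circ\xi=(F_-\circ\xi_-,F_+\circ\xi_+)^\top$. The entries of a diagonal matrix $M$ are $M_j$, and $\spr$ is the spectral radius. A set $A\subset\R$ has Lebesgue measure $|A|$ and indicator function $\chi_A$. The constant $C$ may change from line to line.

\section{Port-Hamiltonian Systems with a Moving Interface}
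\label{sec:model}

In this section, we describe the system and solve it along characteristics.

\subsection{Model Description}

Let $a<b$, and let
\[
 P_1:=\begin{bmatrix}0&-1\\-1&0\end{bmatrix},\qquad
 \mathcal Q^\pm:=\begin{bmatrix}B_\pm&0\\0&1/\rho_\pm\end{bmatrix}
\]
with constants $B_\pm,\rho_\pm>0$. The sound speeds are $c_j:=\sqrt{B_j/\rho_j}$ and the impedances are $Z_j:=\sqrt{B_j\rho_j}$. Put $c:=\min\{c_-,c_+\}$. A \emph{motion} is a Lipschitz function $l$ from $\R$ into a compact subset of $(a,b)$ with $\|\dot l\|_\infty<c$.

Let $\mathcal Q_l$ equal $\mathcal Q^-$ on $[a,l)$ and $\mathcal Q^+$ on $(l,b]$. Pressure and velocity are given by $(p,v)^\top:=\mathcal Q_{l(t)}x$. We consider
\begin{equation}\label{eq:pde}
 \frac{\partial}{\partial t}x=P_1\frac{\partial}{\partial z}(\mathcal Q_{l(t)}x),\qquad z\in(a,b)\setminus\{l(t)\},
\end{equation}
and impose the interface relations of \cite{KMMW} at the current position:
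\begin{equation}\label{eq:interface}
 f_I:=v(l(t)^-)=v(l(t)^+),\quad e_I:=p(l(t)^-)-p(l(t)^+),\quad f_I=re_I.
\end{equation}
The boundary conditions are
\begin{equation}\label{eq:bc}
\begin{split}
 (p+Z_-v)(a)&=k_-(p-Z_-v)(a),\\ (p-Z_+v)(b)&=k_+(p+Z_+v)(b).
\end{split}
\end{equation}
The following assumption is in force in the whole paper.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $r>0$ and $0<|k_\pm|\le1$.
\end{enumerate}
This covers all separated passive boundary conditions except a perfectly absorbing end. A rigid end, $v=0$, corresponds to $k_j=1$. The Hamiltonian is $H(t):=\frac12\int_a^bx^\top\mathcal Q_{l(t)}x\,dz$.

A \emph{solution} is a locally square integrable function that satisfies \eqref{eq:pde} in the sense of distributions on each side of the interface, and whose traces satisfy \eqref{eq:interface} and \eqref{eq:bc} almost everywhere. The traces exist because $p\pm Z_jv$ is constant along the lines $z\mp c_jt=\mathrm{const}$, which are transversal to the interface and to the boundary.

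\subsection{A Reformulation as a Difference Equation}

By \eqref{eq:pde} and \eqref{eq:bc}, a solution is described by a pair $F=(F_-,F_+)^\top$ of functions of one variable:
\begin{align*}
 p-Z_-v&=F_-\big(t+\tfrac{z-a}{c_-}\big),& p+Z_-v&=k_-F_-\big(t-\tfrac{z-a}{c_-}\big),& z&<l(t),\\
 p+Z_+v&=F_+\big(t+\tfrac{b-z}{c_+}\big),& p-Z_+v&=k_+F_+\big(t-\tfrac{b-z}{c_+}\big),& z&>l(t).
\end{align*}
Define the travel times $d_-(t):=(l(t)-a)/c_-$ and $d_+(t):=(b-l(t))/c_+$, and set
\[
 \xi_j(t):=t+d_j(t),\qquad \zeta_j(t):=t-d_j(t),\qquad \Omega_j(t):=[\zeta_j(t),\xi_j(t)].
\]
The maps $\xi_j,\zeta_j$ are increasing bi-Lipschitz bijections of $\R$. Their derivatives are $\xi_j'=\Xi_j(\dot l)$ and $\zeta_j'=\Xi_j(-\dot l)$, where
\[
 \Xi(\sigma):=\dg(1+\sigma/c_-,\,1-\sigma/c_+).
\]

Let $K:=\dg(k_-,k_+)$ and $Z:=\dg(Z_-,Z_+)$. The waves arriving at the interface are $u:=K(F\circ\zeta)$. Since $p(l^-)=u_--Z_-f_I$ and $p(l^+)=u_++Z_+f_I$, the relations \eqref{eq:interface} give
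\begin{equation}\label{eq:flow}
 f_I=\frac{r(u_--u_+)}{1+r(Z_-+Z_+)}.
\end{equation}
The outgoing waves are $F_\pm\circ\xi_\pm=u_\pm\pm2Z_\pm f_I$. Hence \eqref{eq:pde}--\eqref{eq:bc} is equivalent to
\begin{equation}\label{eq:diff}
 F\circ\xi=SK(F\circ\zeta),
\end{equation}
where
\[
 S:=\begin{bmatrix}1-\theta_-&\theta_-\\ \theta_+&1-\theta_+\end{bmatrix},\qquad
 \theta_j:=\frac{2rZ_j}{1+r(Z_-+Z_+)}.
\]
Note that
\begin{equation}\label{eq:S}
 S\one=\one,\qquad Z^{-1}S=S^\top Z^{-1},\qquad 0<\theta_-+\theta_+<2 .
\end{equation}
In particular, the second eigenvalue $1-\theta_--\theta_+$ of $S$ lies in $(-1,1)$.

The state $x(\cdot,t)$ corresponds bijectively to the restriction of $F$ in $X_t:=L^2(\Omega_-(t))\times L^2(\Omega_+(t))$. We give this space the inner product
\[
 \langle F,\tilde F\rangle_t:=\sum_j\frac1{Z_j}\int_{\Omega_j(t)}F_j\tilde F_j .
\]
Then $\min_jk_j^2\,\|F\|_t^2\le4H(t)\le\|F\|_t^2$. For an arbitrary pair $F$, we call $F\circ\xi-SK(F\circ\zeta)$ its \emph{residual}. The next lemma is the usual method of steps.

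\begin{lemma}\label{lem:wp}
Let $l$ be a motion, $s<t$ and $R\in L^2([s,t],\R^2)$. Every state in $X_s$ has a unique extension $F$, with $F_j\in L^2([\zeta_j(s),\xi_j(t)])$, whose residual on $[s,t]$ is $R$. It satisfies
\[
 \|F\|_t\le C\big(\|F\|_s+\|R\|_{L^2}\big),
\]
where $C$ depends on $s$ and $t$ only through an upper bound for $t-s$.
\end{lemma}

\begin{proof}
Let $d_0>0$ be a lower bound for $d_\pm$. As $\zeta_j'\le2$, we have $\zeta_j([s,s+d_0])\subset\Omega_j(s)$. Thus $F\circ\xi=SK(F\circ\zeta)+R$ defines $F_j$ on $\xi_j([s,s+d_0])$ in terms of the data. Bi-Lipschitz substitutions are bounded on $L^2$, and the claim follows by iteration. \qed
\end{proof}

For $R=0$ we obtain evolution operators $U(t,s)\colon X_s\to X_t$. The lemma also shows that a pair with small residual is close to the solution with the same initial state. The system is \emph{exponentially stable} if $\|U(t,s)\|\le Ce^{-\omega(t-s)}$ for some $C,\omega>0$ and all $t\ge s$.

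\section{Exponential Stability under a Speed Limit}
\label{sec:speed}

In this section, we find the speed bounds $\nu\in[0,c)$ that guarantee exponential stability. For $|\sigma|<c$ define
\[
 G(\sigma):=|K|\,\Xi(\sigma)^{\frac12}\,\Xi(-\sigma)^{-\frac12}
 =\dg\Big(|k_-|\sqrt{\tfrac{c_-+\sigma}{c_--\sigma}},\ |k_+|\sqrt{\tfrac{c_+-\sigma}{c_++\sigma}}\Big)
\]
and
\[
 \kappa(\nu):=\max\big\{\spr(SG(\nu)),\,\spr(SG(-\nu))\big\}.
\]
For fixed $\nu$ we also need the diagonal matrix $M:=Z^{-1}|K|\,(\Xi(\nu)\Xi(-\nu))^{-1/2}$ and the symmetric matrices
\[
 L(\sigma):=K^{-2}M\,\Xi(-\sigma)-S^\top M\,\Xi(\sigma)S,
\]
which depend affinely on $\sigma$. The single weight $M$ turns out to be optimal for both extreme velocities.

\begin{lemma}\label{lem:L}
We have $\kappa(\nu)<1$ if and only if $L(\nu)>0$ and $L(-\nu)>0$. Likewise, $\kappa(\nu)\le1$ if and only if $L(\nu)\ge0$ and $L(-\nu)\ge0$.
\end{lemma}

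\begin{proof}
Let $\sigma=\pm\nu$ and $G=G(\sigma)$. Then $M\,\Xi(\sigma)=Z^{-1}G$ and $K^{-2}M\,\Xi(-\sigma)=Z^{-1}G^{-1}$. By \eqref{eq:S}, the matrix $\hat S:=Z^{-1/2}SZ^{1/2}$ is symmetric. Therefore
\[
 (GZ)^{1/2}L(\sigma)(GZ)^{1/2}=I_2-\big(G^{1/2}\hat SG^{1/2}\big)^2 .
\]
The symmetric matrix $G^{1/2}\hat SG^{1/2}$ is similar to $SG$, which proves both claims. \qed
\end{proof}

\begin{theorem}\label{thm:speed}
Assume \ref{A1} and let $0\le\nu<c$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item The system is exponentially stable for every motion with $\|\dot l\|_\infty\le\nu$.
\item $\kappa(\nu)<1$.
\end{enumerate}
If $\kappa(\nu)\ge1$, then for all $l_*\in(a,b)$ and $\varepsilon>0$ there are $T>0$, $\mu\ge1$ and a smooth $T$-periodic motion with $\|\dot l\|_\infty\le\nu$ and $\|l-l_*\|_\infty<\varepsilon$ such that
\[
 \|U(nT,0)\|\ge\mu^n,\qquad n\in\N .
\]
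If $\kappa(\nu)>1$, then one can take $\mu>1$.
\end{theorem}

\begin{proof}
Assume (ii). Since $L$ is affine, Lemma~\ref{lem:L} shows that $L(\sigma)$ is uniformly positive definite for $|\sigma|\le\nu$. For a solution $F$ and $0<\omega\le1$, set
\[
 V(t):=\sum_jM_j\int_{\Omega_j(t)}e^{2\omega s}F_j(s)^2\,ds .
\]
This function is absolutely continuous, and \eqref{eq:diff} yields
\begin{align*}
 e^{-2\omega t}\dot V&=\sum_jM_j\Big(\xi_j'e^{2\omega d_j}(Su)_j^2-\zeta_j'e^{-2\omega d_j}k_j^{-2}u_j^2\Big)\\
 &\le-u^\top L(\dot l)u+C\omega|u|^2 .
\end{align*}
The last expression is nonpositive for small $\omega$. As $V(t)$ is comparable to $e^{2\omega t}\|F\|_t^2$, we obtain (i), with constants independent of the motion.

Now let $\kappa(\nu)\ge1$. Choose $\sigma\in\{\nu,-\nu\}$ and $\varsigma\in\{1,-1\}$ such that $\kappa(\nu)$ is an eigenvalue of $\varsigma SG(\sigma)$. Take positive integers $n_\pm$ with $(-1)^{n_j}k_j=\varsigma|k_j|$ and put
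\[
 T:=\frac{2(b-a)}{c_-n_-+c_+n_+},\qquad l_0:=a+\frac{c_-n_-T}{2}.
\]
Only the parities of $n_\pm$ are prescribed, so we can make $T$ and $|l_0-l_*|$ as small as we wish. Let $l$ be smooth and $T$-periodic, with $|\dot l|\le\nu$ and $l(t)=l_0+\sigma t$ for $|t|\le T/8$. Then $|l-l_0|\le\nu T$, and for $n\in\Z$ and $|t|\le T/8$,
\begin{align*}
 \xi_j(nT+t)&=(n+\tfrac{n_j}2)T+\Xi_j(\sigma)t,\\
 \zeta_j(nT+t)&=(n-\tfrac{n_j}2)T+\Xi_j(-\sigma)t .
\end{align*}
The matrix $\varsigma SG(\sigma)\dg(\mu^{-n_-},\mu^{-n_+})$ is similar to a symmetric one. Its largest eigenvalue is continuous in $\mu$, equals $\kappa(\nu)$ at $\mu=1$, and tends to zero as $\mu\to\infty$. It therefore equals $1$ for some $\mu\ge1$, and $\mu>1$ if $\kappa(\nu)>1$. Let $\mathbf e$ be a corresponding eigenvector.

For small $\eta>0$ let $\varphi(t):=|t\log\eta|^{-1/2}$ on $[\eta^2,\eta]$ and $\varphi:=0$ elsewhere. Then $\|\varphi\|_{L^2}=1$, and for every $\lambda>0$,
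\begin{equation}\label{eq:dilation}
 \|\varphi(\lambda\,\cdot)-\lambda^{-1/2}\varphi\|_{L^2}\to0\qquad(\eta\to0).
\end{equation}
Define
\[
 F_j(s):=\mathbf e_j\sum_{n\in\Z}(-\mu)^n\varphi\Big(\frac{s-(n+n_j/2)T}{\Xi_j(\sigma)}\Big),\qquad
 \lambda_j:=\frac{\Xi_j(-\sigma)}{\Xi_j(\sigma)} .
\]
For small $\eta$ and $|t|\le T/2$ we have
\begin{align*}
 F_j(\xi_j(nT+t))&=(-\mu)^n\mathbf e_j\varphi(t),\\
 k_jF_j(\zeta_j(nT+t))&=(-\mu)^n\varsigma|k_j|\mu^{-n_j}\mathbf e_j\varphi(\lambda_jt).
\end{align*}
Since $|k_j|\lambda_j^{-1/2}=G_j(\sigma)$, the choice of $\mathbf e$ and \eqref{eq:dilation} show that the residual of $F$ tends to zero in $L^2_{\mathrm{loc}}$ as $\eta\to0$. Moreover, $\|F\|_{nT}=\mu^n\|F\|_0$, and $\|F\|_0>0$ does not depend on $\eta$. Lemma~\ref{lem:wp} gives $\|U(nT,0)\|\ge\mu^n$. In particular, (i) fails. \qed
\end{proof}

Without losses at the boundary, no positive speed is safe.

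\begin{corollary}\label{cor:growth}
If $r>0$ and $|k_-|=|k_+|=1$, then $\kappa(\nu)>1$ for all $\nu\in(0,c)$. Hence there are smooth periodic motions of arbitrarily small speed and amplitude for which the evolution operators grow exponentially.
\end{corollary}

\begin{proof}
Suppose that $\kappa(\nu)\le1$, so that $L(\pm\nu)\ge0$. The average of these two matrices is $L(0)$, and $\one^\top L(0)\one=0$. It follows that $L(\nu)\one=L(-\nu)\one=0$. Subtracting, we get
\[
 (I_2+S^\top)M\big(\Xi(\nu)-\Xi(-\nu)\big)\one=0 .
\]
This is impossible, because $-1$ is not an eigenvalue of $S$. \qed
\end{proof}

\section{Rigid Ends: Obstructions to Stabilization}
\label{sec:obstruction}

In this section and the next, the interface is the only source of dissipation.
\begin{enumerate}[label=(A\arabic*),start=2]
\item\label{A2} $r>0$ and $k_-=k_+=1$, that is, $v(a)=v(b)=0$.
\end{enumerate}
Now $4H(t)=\|F\|_t^2$. For every motion the constant pairs $F=\bar p\one$ are solutions. They describe the equilibria $p=\bar p$, $v=0$. We write
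\[
 [F]_t:=\min_{\bar p\in\R}\|F-\bar p\one\|_t
\]
and call a motion \emph{stabilizing} if there are $C,\omega>0$ such that all solutions satisfy
\[
 [F]_t\le Ce^{-\omega(t-s)}[F]_s,\qquad t\ge s .
\]
In that case each solution converges exponentially to a single equilibrium. Indeed, by Lemma~\ref{lem:wp} the minimizers satisfy $|\bar p(t')-\bar p(t)|\le C[F]_t$ for $t\le t'\le t+1$.

The simplest motions, including all stationary ones, are not stabilizing.

\begin{theorem}\label{thm:affine}
Assume \ref{A2}, and let the motion $l$ be piecewise affine on $[s,t]$, with finitely many pieces. Then
\[
 \sup\frac{[F]_t^2}{[F]_s^2}\ge\frac{\min\{B_-,B_+\}}{\max\{B_-,B_+\}},
\]
where the supremum is over all solutions with $[F]_s\ne0$. In particular, a motion that has this form on every bounded interval is not stabilizing.
\end{theorem}

\begin{proof}
On $[s,t]$ the four maps $\xi_\pm,\zeta_\pm$ consist of finitely many affine pieces $\tau\mapsto\lambda_i\tau+\beta_i$ with $\lambda_i>0$. The slopes generate a multiplicative group isomorphic to some $\Z^d$, $d\ge0$. Given $\varepsilon>0$, a large cube in this group is a finite set $\Phi\subset(0,\infty)$ with
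\[
 \#(\lambda_i\Phi\,\triangle\,\Phi)\le\varepsilon\,\#\Phi\qquad\text{for all } i .
\]
By Dirichlet's approximation theorem, there is a sequence of integers $N\to\infty$ along which $N\lambda\beta_i\to0$ modulo $2\pi$ for all $\lambda\in\Phi$ and all $i$. Let
\[
 f_N(\tau):=\Big(\frac2{\#\Phi}\Big)^{1/2}\sum_{\lambda\in\Phi}\cos(N\lambda\tau).
\]
On a bounded interval $E$, cosines with distinct $\lambda$ are asymptotically orthogonal. Hence $\int_Ef_N\to0$, $\int_Ef_N^2\to|E|$, and
\[
 \limsup_N\int_E|f_N(\lambda_i\tau+\beta_i)-f_N(\tau)|^2\,d\tau\le\varepsilon|E| .
\]
Thus $F^N:=f_N\one$ satisfies $[F^N]_s\to\|\one\|_s$ and $[F^N]_t\to\|\one\|_t$. Because $S\one=\one$, its residual is
\[
 (F^N\circ\xi-f_N\one)-S(F^N\circ\zeta-f_N\one),
\]
whose norm in $L^2([s,t],\R^2)$ is eventually at most $C\sqrt\varepsilon$, with $C$ independent of $\varepsilon$. By Lemma~\ref{lem:wp} the supremum is at least $\|\one\|_t^2/\|\one\|_s^2$. It remains to note that
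\[
 \|\one\|_t^2=\frac{2(l(t)-a)}{B_-}+\frac{2(b-l(t))}{B_+}.
\]
\qed
\end{proof}

There is also an obstruction for general motions. A wave that reaches the interface from side $j$ at time $t$ has left it at time $\alpha_j(t):=\xi_j^{-1}(\zeta_j(t))$. The two maps $\alpha_\pm$ must be strongly ergodic in the following sense (compare \cite{Sc}).

\begin{proposition}\label{prop:ergodic}
Assume \ref{A2} and let $l$ be stabilizing. If $A_n\subset\R$ are measurable and $\chi_{A_n}\circ\alpha_j-\chi_{A_n}\to0$ in $L^2_{\mathrm{loc}}(\R)$ for both $j$, then $\min\{|E\cap A_n|,|E\setminus A_n|\}\to0$ for every bounded interval $E$.
\end{proposition}

\begin{proof}
The residuals of the pairs $F^n_j:=\chi_{A_n}\circ\xi_j^{-1}$ tend to zero in $L^2_{\mathrm{loc}}$. By Lemma~\ref{lem:wp}, $\limsup_n[F^n]_t\le Ce^{-\omega(t-s)}\|\one\|_s$ for all $s<t$. Letting $s\to-\infty$ gives $[F^n]_t\to0$. This is the claim for $E=[\alpha_-(t),t]$. The lengths of these intervals are bounded below, so any bounded interval is covered by a finite overlapping chain of them. \qed
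\end{proof}

This necessary condition is what leads us to expanders.

\section{Stabilization by the Interface}
\label{sec:stab}

In this section, we construct stabilizing motions under assumption \ref{A2}. We fix a rest position $l_0$ with round-trip times $\tau_-:=2(l_0-a)/c_-$ and $\tau_+:=2(b-l_0)/c_+$, and an interval $J:=(-\delta,\delta)$, subject to the following condition.
\begin{enumerate}[label=(A\arabic*),start=3]
\item\label{A3} $\tau_-/\tau_+$ is irrational, and $0<2\delta<\min\{\tau_-,\tau_+,|\tau_+-\tau_-|\}$.
\end{enumerate}
This excludes only countably many positions. The group $\Gamma:=\Z\tau_-+\Z\tau_+$ is dense in $\R$. A \emph{pulse} is a function $h\in\mathcal C_c^\infty(J)$ for which $l_0+h$ is a motion.

\subsection{A Storage Function}

By Corollary~\ref{cor:growth}, the Hamiltonian need not decrease. We therefore weight it by a solution $W$ of the \emph{adjoint equation}
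\begin{equation}\label{eq:adjoint}
 \Xi(-\dot l)(W\circ\zeta)=S^\top w,\qquad w:=\Xi(\dot l)(W\circ\xi).
\end{equation}
Put $q(w):=\sum_j\theta_j(1-\theta_j)w_j$.

\begin{lemma}\label{lem:storage}
Let $l$ be any motion, and let $F,W\in L^2_{\mathrm{loc}}$ solve \eqref{eq:diff} and \eqref{eq:adjoint} on a time interval. Then $\sum_j\int_{\Omega_j(t)}W_jF_j$ is constant there. If $W$ is locally bounded, then
\begin{equation}\label{eq:balance}
 \frac d{dt}\sum_j\int_{\Omega_j(t)}W_jF_j^2=-q(w)\,(u_--u_+)^2\quad\text{a.e.}
\end{equation}
\end{lemma}

\begin{proof}
For $n=1,2$, the two equations give
\[
 \frac d{dt}\sum_j\int_{\Omega_j(t)}W_j\,(F_j)^n=\sum_jw_j\Big(\big(\textstyle\sum_iS_{ji}u_i\big)^n-\sum_iS_{ji}u_i^n\Big).
\]
The bracket vanishes for $n=1$. For $n=2$ it equals $-\theta_j(1-\theta_j)(u_--u_+)^2$. \qed
\end{proof}

For an interface at rest, $W=Z^{-1}\one$ solves \eqref{eq:adjoint}. Hence, during a rest, $\langle F,\one\rangle_t$ is constant and
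\begin{equation}\label{eq:rest}
 \frac d{dt}\|F\|_t^2=-q_0(u_--u_+)^2,\qquad q_0:=q(Z^{-1}\one)=\frac{\theta_-}{Z_-}(2-\theta_--\theta_+)>0 .
\end{equation}
This is the power balance of \cite{KMMW}. One of the numbers $\theta_j$ may exceed $1$, so positivity of $w$ does not imply $q(w)>0$. We need a uniform bound, which comes from the following lemma.

\begin{lemma}\label{lem:relax}
Let $F$ be a smooth solution for $l\equiv l_0$ and $t\ge s$, with $\langle F,\one\rangle_s=0$. Then $\sup|F_j|\le C(\|F\|_s+\|F'\|_s)$, and $F_j(t)\to0$ as $t\to\infty$.
\end{lemma}

\begin{proof}
The derivative $F'$ is also a solution, so $\|F\|_t$ and $\|F'\|_t$ are nonincreasing. The Sobolev embedding on the intervals $\Omega_j(t)$ gives the bound and shows that $F$ is uniformly continuous.

Let $F^\infty$ be a locally uniform limit of translates $F(\cdot+t_n)$ with $t_n\to\infty$. By \eqref{eq:rest}, $u_--u_+\in L^2(s,\infty)$. Hence $F^\infty$ is a solution on $\R$ whose two incoming waves equal one continuous function $y$. Now \eqref{eq:diff} gives
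\[
 F_j^\infty(t+\tau_j/2)=y(t)=F_j^\infty(t-\tau_j/2).
\]
So $y$ has the periods $\tau_-$ and $\tau_+$, and is constant by \ref{A3}. The constant is zero because $\langle F,\one\rangle_t=0$ for all $t$. The Arzel\`a--Ascoli theorem completes the proof. \qed
\end{proof}

\begin{lemma}\label{lem:weight}
There is $\varepsilon_0>0$ such that, for every pulse with $\|h\|_{\mathcal C^2}\le\varepsilon_0$, equation \eqref{eq:adjoint} with $l=l_0+h$ has a smooth solution on $\R$ with the following properties:
\begin{enumerate}[label=(\roman*)]
\item $Z_jW_j=1$ on $\Omega_j(t)$ for all $t\ge\delta$.
\item $Z_jW_j(t)\to1$ as $t\to-\infty$.
\item $q(w(t))\ge q_0/2$ for all $t\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $W_j:=1/Z_j$ on $[\delta-\tau_j/2,\infty)$. Then (i) holds, and \eqref{eq:adjoint} is satisfied for $t\ge\delta$. Extend $W$ to $\R$ by solving \eqref{eq:adjoint} backwards in steps. The equation expresses $W$ near any point smoothly through values obtained at earlier steps, so $W$ is smooth.

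For $t\in J$ we have $\xi_j(t)\in J+\tau_j/2$, and on this interval $W_j=1/Z_j$ because $2\delta<\tau_j$. Using \eqref{eq:S}, we get
\[
 Z(W\circ\zeta)=\Xi(-\dot h)^{-1}S\,\Xi(\dot h)\one\qquad\text{on }J .
\]
Therefore $\|Z_jW_j-1\|_{\mathcal C^1(\Omega_j(-\delta))}\le C\|h\|_{\mathcal C^2}$ when $\|h\|_{\mathcal C^2}$ is small.

Again by \eqref{eq:S}, the pair $\tilde F_j(t):=Z_jW_j(-t)-1$ solves \eqref{eq:diff} with $l\equiv l_0$ for $t\ge\delta$. Lemma~\ref{lem:storage} with $F=\one$ shows that
\[
 \sum_j\int_{\Omega_j(-\delta)}W_j=\sum_j\int_{\Omega_j(\delta)}W_j=\sum_j\frac{\tau_j}{Z_j},
\]
that is, $\langle\tilde F,\one\rangle_\delta=0$. Lemma~\ref{lem:relax} now yields (ii) and $\sup_\R|Z_jW_j-1|\le C\|h\|_{\mathcal C^2}$. Consequently $|w-Z^{-1}\one|\le C\|h\|_{\mathcal C^2}$ on $\R$, and (iii) follows for small $\varepsilon_0$. \qed
\end{proof}

Thus the storage function is nonincreasing, equals $4H$ after the pulse, and is almost $4H$ long before the pulse.

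\subsection{Repeated Pulses}

Fix a pulse $h$. For a solution $F$ that belongs to the motion $l_0+h$ on $[-T,T]$, set
\[
 \mathcal D_T(F):=\int_{-T}^T(u_--u_+)^2\,dt,\qquad y:=u_- .
\]
By \eqref{eq:flow}, $\mathcal D_T(F)$ is a constant multiple of $\int_{-T}^Te_If_I\,dt$. We call $h$ \emph{observable} if there are $T_0\ge\delta$ and $C_0>0$ such that all solutions on $[-T_0,T_0]$ satisfy
\begin{equation}\label{eq:obs}
 [F]_\delta^2\le C_0\,\mathcal D_{T_0}(F).
\end{equation}

For functions $f,g$ derived from $F$, we write $f\approx g$ on $E$ if there are $C$ and $T_0$ such that $\|f-g\|_{L^2(E)}^2\le C\mathcal D_{T_0}(F)$ for all solutions $F$ on $[-T_0,T_0]$. This relation is transitive and is preserved by bi-Lipschitz substitutions. Finally, we associate with $h$ its \emph{Doppler map}
\[
 \gamma:=(\id+h/c_-)\circ(\id-h/c_-)^{-1},
\]
a diffeomorphism of $\R$ that equals the identity outside $J$.

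\begin{lemma}\label{lem:invariance}
The following relations hold.
\begin{enumerate}[label=(\roman*)]
\item $F_j\circ\xi_j\approx y\approx F_j\circ\zeta_j$ on every bounded interval.
\item $y(\cdot+\beta)\approx y$ on $E$, whenever $\beta\in\Gamma$, $E$ is bounded and measurable, and both $E$ and $E+\beta$ are disjoint from $J$.
\item $y(\gamma(\cdot)+\tau_-)\approx y(\cdot+\tau_-)$ on $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:diff}, each difference is a constant multiple of $u_--u_+$.

(ii) If $t$ and $t+\tau_j$ lie outside $J$, then $\xi_j(t)=\zeta_j(t+\tau_j)$. Together with (i), this settles the cases $\beta=\pm\tau_j$. For general $\beta$, identify $t+\Gamma$ with $\Z^2$ and join $t$ to $t+\beta$ by a shortest lattice path. If a lattice point lies in $J$, then by \ref{A3} none of the eight surrounding points does. So the path can be led around each such point, which at most doubles its length. Only finitely many sequences of steps occur as $t$ ranges over $E$. Split $E$ into measurable sets accordingly, and add the estimates for the single steps.

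(iii) For $t\in J$ let $t':=(\id-h/c_-)^{-1}(t)$. Then
\[
 \xi_-(t-\tau_-)=\zeta_-(t'),\qquad \xi_-(t')=\zeta_-(\gamma(t)+\tau_-).
\]
By (i), $y(t-\tau_-)\approx y(t')\approx y(\gamma(t)+\tau_-)$ on $J$. By (ii), $y(t-\tau_-)\approx y(t+\tau_-)$ on $J$. \qed
\end{proof}

For $T>\delta$, consider the $2T$-periodic motion
\[
 l_T:=l_0+\sum_{n\in\Z}h(\cdot-2nT).
\]
For these motions, the classical equivalence of observability and stability is restored.

\begin{theorem}\label{thm:pulse}
Assume \ref{A2} and \ref{A3}, and let $h$ be a pulse with $\|h\|_{\mathcal C^2}\le\varepsilon_0$. Then $l_T$ is stabilizing for all sufficiently large $T$ if and only if $h$ is observable.
\end{theorem}

\begin{proof}
Assume \eqref{eq:obs}, let $T\ge T_0$, and let $F$ be a solution on $[-T,T]$, where $l_T=l_0+h$. After subtracting an equilibrium we have $\|F\|_{-T}=[F]_{-T}$. Integrate \eqref{eq:balance} with the weight from Lemma~\ref{lem:weight}. This gives
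\[
 [F]_T^2+\frac{q_0}2\mathcal D_T(F)\le(1+\eta(T))\,[F]_{-T}^2,
\]
where $\eta(T):=\max_j\sup_{\Omega_j(-T)}|Z_jW_j-1|$ tends to zero as $T\to\infty$. By \eqref{eq:rest} and \eqref{eq:obs},
\[
 [F]_T^2\le[F]_\delta^2\le C_0\mathcal D_T(F).
\]
Hence
\[
 [F]_T^2\le\frac{1+\eta(T)}{1+q_0/(2C_0)}\,[F]_{-T}^2 .
\]
The denominator does not depend on $T$, so the factor is less than one for large $T$. Periodicity and Lemma~\ref{lem:wp} show that $l_T$ is then stabilizing.

Conversely, let $l_T$ be stabilizing for some $T\in\Gamma$ with $T>\delta+\tau_-+\tau_+$. The period map $\mathcal M\colon F\mapsto F(\cdot+2T)$ acts on $X_{-T}/\R\one$, and its powers decay exponentially. So $\id-\mathcal M$ has a bounded inverse on this space. Now let $F$ belong to the single pulse on a larger time interval. Since $\Omega_j(\pm T)=\zeta_j([\pm T,\pm T+\tau_j])$, parts (i) and (ii) of Lemma~\ref{lem:invariance} give $F_j(\cdot+2T)\approx F_j$ on $\Omega_j(-T)$. Thus, for some $T_0$,
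\[
 [F]_\delta^2\le C[F]_{-T}^2\le C[F-\mathcal MF]_{-T}^2\le C\mathcal D_{T_0}(F).
\]
\qed
\end{proof}

\subsection{Existence of Small Observable Pulses}

Let $\mathrm{SL}_2(\R)$ act on the projective line by M\"obius transformations. The following result is due to Bourgain and Yehudayoff \cite{BY} (Theorem~1.2 of the arXiv version). For this formulation, see \cite[Corollary~G and the paragraph following it]{BIS}.

\begin{theorem}[Bourgain--Yehudayoff]\label{thm:BY}
For every neighborhood $\mathcal U$ of the identity in $\mathrm{SL}_2(\R)$ there are $g_1,\dots,g_N\in\mathcal U$ and $\eta>0$ such that
\[
 \Big|(0,1)\cap\bigcup_{i}g_i(A)\Big|\ge(1+\eta)|A|
\]
for all measurable $A\subset(0,1)$ with $|A|\le1/2$.
\end{theorem}

The standard Cheeger argument turns this into a Poincar\'e inequality.

\begin{lemma}\label{lem:poincare}
There are vector fields $Y_1,\dots,Y_N\in\mathcal C_c^\infty(-1,2)$, with time-one maps $g_1,\dots,g_N$, and a constant $C$ such that
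\[
 \min_{\bar f\in\R}\|f-\bar f\|_{L^2(0,1)}\le C\sum_i\|f\circ g_i-f\|_{L^2(0,1)},\qquad f\in L^2(-1,2).
\]
\end{lemma}

\begin{proof}
If $\mathcal U$ is small, each $g\in\mathcal U$ satisfies $0<g'\le2$ on $[0,1]$ and is the time-one map of a quadratic vector field whose trajectories from $[0,1]$ stay in $[-\frac12,\frac32]$ up to time one. Take the maps of Theorem~\ref{thm:BY} and cut off their fields outside $[-\frac12,\frac32]$. This does not change the maps on $[0,1]$. For $A\subset(0,1)$ with $|A|\le1/2$ we obtain
\[
 \frac\eta2|A|\le\sum_i\big|\{t\in A\mid g_i(t)\in(0,1)\setminus A\}\big| .
\]
Let $\bar f$ be a median of $f$ on $(0,1)$, and let $\varphi$ be the positive or the negative part of $f-\bar f$. Apply the inequality to $A=\{t\in(0,1)\mid\varphi(t)^2>s\}$ and integrate over $s>0$. This yields
\begin{align*}
 \frac\eta2\|\varphi\|_{L^2(0,1)}^2&\le\sum_i\int_0^1\max\{\varphi^2-\varphi^2\circ g_i,0\}\\
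 &\le2\|\varphi\|_{L^2(0,1)}\sum_i\|f\circ g_i-f\|_{L^2(0,1)} .
\end{align*}
The estimates for the two parts give the claim. \qed
\end{proof}

We can now answer the question from the introduction.

\begin{theorem}\label{thm:main}
Assume \ref{A2}. For every $l_*\in(a,b)$, $m\in\N$ and $\varepsilon>0$ there is a smooth periodic stabilizing motion $l$ with $\|l-l_*\|_{\mathcal C^m(\R)}<\varepsilon$.
\end{theorem}

\begin{proof}
Choose $l_0$ and $\delta$ satisfying \ref{A3}, with $|l_0-l_*|<\varepsilon/2$. By Theorem~\ref{thm:pulse}, it suffices to find observable pulses that tend to zero with all derivatives.

Take $Y_i$ and $g_i$ from Lemma~\ref{lem:poincare}. Pick distinct points $\beta_1,\dots,\beta_N\in\Gamma\cap J$. Let $\lambda>0$ be so small that $(-\lambda,2\lambda)\subset J$ and the intervals $\beta_i+(-\lambda,2\lambda)$ are disjoint subsets of $J$. The field
\[
 Y(t):=\lambda\sum_iY_i\big((t-\beta_i)/\lambda\big)
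\]
belongs to $\mathcal C_c^\infty(J)$. Its flow $(\gamma_s)_{s\in\R}$ satisfies
\begin{equation}\label{eq:conj}
 \gamma_1(\lambda t+\beta_i)=\lambda g_i(t)+\beta_i,\qquad t\in(-1,2).
\end{equation}
Define
\[
 h_n:=\frac{c_-}2\,(\gamma_{1/n}-\id)\circ\Big(\frac{\gamma_{1/n}+\id}2\Big)^{-1}.
\]
Then $h_n\in\mathcal C_c^\infty(J)$, and $h_n\to0$ uniformly with all derivatives. For large $n$, the function $h_n$ is a pulse with Doppler map $\gamma_{1/n}$.

Fix such an $n$. The constants below may depend on it. Put $f:=y(\cdot+\tau_-)$. Lemma~\ref{lem:invariance}(iii) gives $f\circ\gamma_{1/n}\approx f$ on $J$. Applying this $n$ times, we get $f\circ\gamma_1\approx f$ on $J$. Since $J+\tau_-$ is disjoint from $J$, Lemma~\ref{lem:invariance}(ii) gives $f(\cdot+\beta_i)\approx f$ on $(-\lambda,2\lambda)$. With \eqref{eq:conj} it follows that, for $t\in(0,1)$,
\[
 f(\lambda g_i(t))\approx f(\lambda g_i(t)+\beta_i)=f(\gamma_1(\lambda t+\beta_i))\approx f(\lambda t+\beta_i)\approx f(\lambda t).
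\]
Let $\bar p$ be the mean of $y$ over $J_0:=(\tau_-,\tau_-+\lambda)$. Lemma~\ref{lem:poincare} shows that $y\approx\bar p$ on $J_0$.

As $\Gamma$ is dense, finitely many $\Gamma$-translates of $J_0$ cover $[\delta,\delta+\tau_-+\tau_+]$. By Lemma~\ref{lem:invariance}(ii), $y\approx\bar p$ on this interval. Finally, Lemma~\ref{lem:invariance}(i) yields $F_j\approx\bar p$ on $\zeta_j([\delta,\delta+\tau_j])=\Omega_j(\delta)$. This is \eqref{eq:obs}. \qed
\end{proof}

The motion is prescribed in advance and serves all initial states. During a rest, only waves that are almost periodic with both periods $\tau_\pm$ survive. The pulse then distorts the wave reflected into the left waveguide, and the expansion property forces a fixed proportion of the deviation from equilibrium to be dissipated.

\begin{remark}\label{rem:obs}
Observability alone does not prevent growth. Let $\mathcal Q^-=\mathcal Q^+$, so that $S$ has positive entries. Choose $\nu<c$ such that $\Lambda:=\sqrt{(c+\nu)/(c-\nu)}$ satisfies $(1-\theta_-)\Lambda>1$, and let $h$ be an observable pulse. For large $N$, take a smooth motion of period $N\tau_-$ that equals $l_0+h$ on $[-T_0,T_0]$ and is at $l_0$ at all times $t_i:=(i+\frac12)\tau_-$. We can arrange that $\dot l(t_i)=\nu$, except for $N_0$ indices per period at which $\dot l(t_i)=0$, with $N_0$ independent of $N$.

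Then \eqref{eq:obs} holds in every period. On the other hand, nonnegative data satisfy $F_-\circ\xi_-\ge(1-\theta_-)F_-\circ\zeta_-$, and $\xi_-(t_i)=\zeta_-(t_{i+1})$. A reflection at velocity $\nu$ stretches a narrow bump by the factor $\Lambda^2$. Letting the width of the bump tend to zero gives
\[
 \|U(t_{nN},t_0)\|\ge\big((1-\theta_-)^N\Lambda^{N-N_0}\big)^n,
\]
which grows exponentially in $n$ if $N$ is large.
\end{remark}

\section{Examples: A Moving Membrane and a Moving Dashpot}
\label{sec:examples}

In this section, we apply the results to two concrete systems.

\textbf{Acoustic waveguides.} In the example of \cite[Section~5]{KMMW}, the membrane has resistance $R_I=1/r$, and the boundary conditions are $p(a)=0$ and $p(b)=R_bv(b)$ with $R_b>0$. Let both waveguides contain the same homogeneous medium, with impedance $Z_0\ne R_b$. Then $k_-=-1$ and $k:=|k_+|=|R_b-Z_0|/(R_b+Z_0)$.

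Put $\vartheta:=R_I/(R_I+2Z_0)$ and $\Lambda:=\sqrt{(c+\nu)/(c-\nu)}$. Both matrices $SG(\pm\nu)$ have positive trace and determinant $k(2\vartheta-1)\in(-1,1)$. The larger trace is $\vartheta(\Lambda+k/\Lambda)$. Thus $\kappa(\nu)<1$ means that this trace is less than $1+k(2\vartheta-1)$. By Theorem~\ref{thm:speed}, all motions of speed at most $\nu$ preserve exponential stability if and only if
\[
 \Lambda+\frac k\Lambda<1+k+\frac{2(1-k)Z_0}{R_I}.
\]
For $R_I=2Z_0$ and $R_b=7Z_0$, the condition is $\nu<\frac5{13}c$.

\textbf{String with a dashpot.} Consider a homogeneous string with fixed ends and a dashpot that slides along it:
\begin{equation}\label{eq:string}
 \rho\psi_{tt}=B\psi_{zz}-\frac1r\Big(\frac d{dt}\psi(l(t),t)\Big)\delta_{l(t)},\qquad \psi(a,t)=\psi(b,t)=0 .
\end{equation}
Set $x:=(-\psi_z,\rho\psi_t)^\top$. Then \eqref{eq:string} becomes \eqref{eq:pde} with rigid ends, restricted to states with $\int_a^bx_1\,dz=0$. The jump conditions are \eqref{eq:interface} with $p$ and $v$ replaced by the fluxes relative to the interface,
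\[
 \tilde p:=p-\dot lx_2,\qquad \tilde v:=v-\dot lx_1 .
\]

\begin{corollary}\label{cor:string}
Let $\rho,B,r>0$. Every $\mathcal C^m$-neighborhood of a constant $l_*\in(a,b)$ contains a smooth periodic motion for which \eqref{eq:string} is exponentially stable in $H_0^1(a,b)\times L^2(a,b)$. No motion that has finitely many affine pieces on each bounded interval gives exponential stability.
\end{corollary}

\begin{proof}
We have $\tilde p\pm Z_j\tilde v=(1\mp\dot l/c)(p\pm Z_jv)$. So the derivation of \eqref{eq:diff} now gives
\[
 \Xi(\dot l)(F\circ\xi)=S\,\Xi(-\dot l)(F\circ\zeta),
\]
which is again uniquely solvable in steps. By \eqref{eq:S}, it says that $W:=Z^{-1}F(-\,\cdot)$ solves \eqref{eq:adjoint} for the reversed motion $\check l(t):=l(-t)$.

Let $\check U$ be the evolution of \eqref{eq:diff} for $\check l$. The first assertion of Lemma~\ref{lem:storage} shows that the present evolution from time $s$ to time $t$ is, up to reflection of the variable, the adjoint of $\check U(-s,-t)$. Moreover, $\langle F,\one\rangle_t=2\int_a^bx_1\,dz$, so the states of the string form the orthogonal complement of $\one$. The norm of the adjoint on this complement equals the norm of $\check U(-s,-t)$ modulo $\R\one$. Hence \eqref{eq:string} is exponentially stable if and only if $\check l$ is stabilizing. Now apply Theorems~\ref{thm:affine} and~\ref{thm:main}. \qed
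\end{proof}

\section{Conclusions and Open Questions}
\label{sec:conclusions}

For two homogeneous waveguides, the motion of a passive interface can overturn the prediction of the stationary model in both directions. Exponential stability holds for all motions of speed at most $\nu$ exactly when $\kappa(\nu)<1$. With rigid ends, every rest position is a uniform limit of motions that cause exponential growth, and also of motions that give exponential convergence to equilibrium.

Theorem~\ref{thm:main} is an existence result. It provides no explicit period or decay rate. The stabilizing property is also not open in the Lipschitz norm, because piecewise affine motions approximate every smooth periodic one. We do not know whether a harmonic motion $l_0+\varepsilon\sin\omega t$ can be stabilizing. By Proposition~\ref{prop:ergodic}, this would require strong ergodicity of two explicit analytic maps. Spatially varying coefficients, boundary conditions that couple the two ends, and several moving interfaces are not covered by our proofs.

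\end{document}
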